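# Constant-factor ℓ₂–ℓ₀ minimization for localization microscopy with a Gaussian PSF, and the barrier at factor 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** Grid-based single-molecule localization microscopy leads to non-negative ℓ₂–ℓ₀ problems. We ask how close a polynomial-time algorithm can come to their global minimum when the operator is a Gaussian blur followed by downsampling. The width of the blur and the refinement factor are fixed, and all inputs are rational. For every acquisition, every $k$ and every $\eta\in(0,1]$, we compute an image with $O(k/\eta)$ non-zero pixels whose squared residual is at most $1+\eta$ times that of the best $k$-sparse image. This gives a constant-factor approximation of the penalized problem, with no assumption on separation, noise or dynamic range. Conversely, if the grid is refined at least twofold, achieving any factor below 2 is NP-hard. The value 2 is sharp for noiseless, point-sampled acquisitions of vanishing density, where plain non-negative least squares attains it.

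## 1. Introduction

A light microscope spreads each point source over about 200 nm. Single-molecule localization microscopy (SMLM) overcomes this limit by activating a fraction of the fluorophores in each frame and estimating their positions [2]. Dense frames shorten the acquisition, but their spots overlap, and localization becomes a sparse inverse problem.

Bechensteen, Blanc-Féraud and Aubert [1] pose this problem on a fine grid, with a least-squares term and an ℓ₀ constraint or penalty. They give an exact biconvex reformulation and two algorithms, CoBic and PeBic, which converge to critical points. They observe that these points may not be global minimizers, and they ask how to avoid the poor ones.

The NP-hardness of ℓ₀ minimization does not settle what is possible here. Its proofs encode a hard problem in the matrix, whereas the matrix of a microscope is fixed and only the acquisition varies. Approximation guarantees based on condition numbers do not settle it either, because neighbouring fine pixels have almost identical images.

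We study the worst case over acquisitions for the operator of [1] itself. Positivity and the Gaussian shape make a constant-factor approximation possible. On a refined grid, the constant cannot be below 2 unless P = NP.

## 2. Direct and inverse problem

### 2.1. The image formation model

The acquisition $d$ has $M\times M$ pixels. The unknown image $x$ has $N\times N$ pixels, where $N=LM$ and $L$ is the refinement factor. In units of fine pixels, the Point Spread Function (PSF) is $q^{|t|^2}$, with $q=\exp(-1/(2\sigma^2))$. The operator is $A=B\otimes B$, where

$$B_{ij}=\sum_{l=0}^{b-1}q^{(Li+l-j)^2},\qquad 0\le i<M,\quad 0\le j<N, \tag{1}$$

and $1\le b\le L$. For $b=L$ the sensor sums blocks of $L\times L$ fine pixels, which is the model of [1] with zero boundary conditions. For $b=1$ it takes point samples.

Throughout, $q$, $L$ and $b$ are fixed and $q$ is rational. This allows a dense set of widths $\sigma$. Inputs are rational and written in binary, and running times count bit operations.

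### 2.2. Formulation of the inverse problem

The constrained and penalized problems are

$$\varepsilon_k^2:=\min\{\|Ax-d\|^2:\ x\ge0,\ \|x\|_0\le k\}, \tag{2}$$

$$\min_{x\ge0}\ G_\lambda(x):=\tfrac12\|Ax-d\|^2+\lambda\|x\|_0. \tag{3}$$

We call $d$ *noiseless* if $Ax=d$ for some $x\ge0$, and we call such an $x$ a *solution*.

### 2.3. State-of-the-art of sparse optimization

**Hardness.** For general matrices, sparse approximation is NP-hard [3], also with a positivity constraint [4]. Under standard complexity assumptions, the signed problem stays hard when any constant multiple of $k$ non-zero entries is allowed [5]. These reductions choose the matrix.

**Greedy algorithms.** The bounds of [3, 6, 7] lose a factor that depends on a condition number or on the ℓ₁ norm of the solution. Neither is uniformly bounded in our setting. Backward elimination, which we use, was analysed for small residuals in [8]. Our estimate for it is a deterministic variant of Maurey's sparsification argument (see [6]).

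**Relaxations.** Exact reformulations [1, 9] preserve global minimizers but remain non-convex. Positivity alone recovers $k$ sources when $k$ is below about $M/2$ [10]. On a fine one-dimensional grid, the Lasso tends to return two pixels per source [11].

**Moment methods.** Nearly sparse fits without separation are known for univariate Gaussian mixtures [12] and for positive semidefinite Toeplitz matrices [13]. Both lose logarithmic factors in the accuracy. The kernel of a moment matrix confines the support of a positive measure [14], and the number of atoms needed on an algebraic curve or variety is studied in [15, 16]. Our weights are related to the MUSIC function [17] and to reweighted atomic norms [18].

**Contribution:** We prove three results.

1. For arbitrary data, (3) can be approximated in polynomial time within a constant that depends only on $q$, $L$ and $b$. For (2), the optimal squared residual is reached within a factor $1+\eta$, $0<\eta\le1$, with $O(k/\eta)$ non-zero pixels (Theorem 1).
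2. For $L\ge2$, achieving any factor below 2 is NP-hard, already for noiseless data and $k\le M^{1+\delta}$ (Theorem 2).
3. For $b=1$ and noiseless data from $k<M^2/4$ pixels, every basic solution has at most $(2+4k/M^2)k$ non-zero pixels (Theorem 3).

We know of no earlier constant-factor guarantee or hardness of approximation for this operator. Section 3 presents a matrix reformulation and Section 4 the algorithm. Section 6 contains the precise statements and the proofs.

**Notations:**

- $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_0$ counts the non-zero entries of $x$.
- $a_j$ is the column of $A$ for the fine pixel $j$, and $e_j$ is a unit vector.
- PSD means positive semidefinite.
- A solution is *basic* if the columns indexed by its support are linearly independent.
- $\Theta$ is a fixed integer with $\Theta\ge\sum_{t\in\mathbb Z^2}q^{2L^2|t|^2}$, and $c=4b^2\Theta$. Note that $c\ge4$.

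## 3. Matrix reformulation

To an acquisition $d$ we associate a symmetric matrix indexed by pairs of camera pixels:

$$H(d)_{uv}=\begin{cases}q^{L^2|u-v|^2/4}\,d_{(u+v)/2}&\text{if }u-v\in2\mathbb Z^2,\\0&\text{otherwise.}\end{cases} \tag{4}$$

Each fluorophore contributes a PSD matrix of bounded rank, and the distortion of the map $H$ is bounded independently of $M$ (Lemma 1). An acquisition that has a good sparse fit therefore gives a matrix of nearly low rank.

Let $\varepsilon>0$ be a guess for $\varepsilon_k$. We define

$$\tau^2=\frac{\Theta\varepsilon^2}{4b^2k},\qquad R=\tau^2\big(H(d)^2+\tau^2I\big)^{-1},\qquad w_j=\operatorname{tr}\big(RH(a_j)\big),\qquad W=\big\lfloor3\sqrt{ck}\big\rfloor\varepsilon. \tag{5}$$

The matrix $R$ suppresses the dominant eigenspaces of $H(d)$. For a set $S$ of fine pixels, we replace the ℓ₀ constraint by a weighted ℓ₁ constraint:

$$\Phi(S)=\min\{\|Ax-d\|^2:\ x\ge0,\ \operatorname{supp}x\subset S,\ \langle w,x\rangle\le W\}. \tag{6}$$

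When $\varepsilon\ge\varepsilon_k$, the weights have two properties (Lemma 3). Every minimizer of (2) satisfies the new constraint, however bright its pixels are. Moreover, each column $a_j$ lies within distance $\sqrt2\,w_j$ of a common subspace of dimension $O(k)$.

## 4. A minimization algorithm

### 4.1. The constrained problem

Lemma 2 provides a number $\Delta>0$ such that every non-zero optimal squared residual is at least $\Delta$. Let $\varepsilon_{\min}$ be the largest power of two with $9\varepsilon_{\min}^2<\Delta$.

> **Algorithm 1: Weighted backward elimination**
>
> **Input:** $d$, $k$, and a target size $s$.
>
> **For** $\varepsilon=\varepsilon_{\min},2\varepsilon_{\min},4\varepsilon_{\min},\dots$, up to the first value that is at least $\|d\|$:
>
> 1. Compute $w$ and $W$ from (5). Let $S$ be the whole fine grid.
> 2. While $|S|>s$, remove from $S$ a pixel $j$ that minimizes $\Phi(S\setminus\{j\})$.
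> 3. Let $x^\varepsilon$ minimize $\|Ax-d\|$ over $x\ge0$ supported in $S$.
>
> **Output:** the $x^\varepsilon$ with the smallest residual.

The algorithm solves polynomially many convex quadratic programs with rational data of polynomial size. Each can be solved exactly in polynomial time [19].

### 4.2. The penalized problem

We run Algorithm 1 with $s=34ck$ for $k=1,\dots,N^2$. Among the outputs and $x=0$, we return the image with the smallest value of $G_\lambda$.

## 5. Conclusion

For the Gaussian operator of SMLM, the non-negative ℓ₂–ℓ₀ problem can be approximated within a constant on every acquisition. On a refined grid, no reformulation and no initialization can bring this constant below 2 in polynomial time, unless P = NP. For noiseless point-sampled data of vanishing density on such a grid, non-negative least squares already has the best possible worst-case ratio.

The constant in Theorem 1 is far too large to be a practical bound, and we have not tested the algorithm numerically. The hard acquisitions use numbers with polynomially many digits, so they do not describe typical frames. The best constant for noisy data, and for $b>1$, remains open.

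## 6. Mathematical justification of the algorithm

**Theorem 1 (Approximation).** *For every rational $d$ and all integers $k\ge1$ and $s\ge34ck$, Algorithm 1 returns in polynomial time an image $x\ge0$ with*

$$\|x\|_0\le s,\qquad \|Ax-d\|^2\le\Big(1+\frac{1152\,ck}{s}\Big)\varepsilon_k^2.$$

*For every rational $\lambda>0$, the procedure of Section 4.2 returns in polynomial time an image $x\ge0$ with $G_\lambda(x)\le34c\,\min G_\lambda$.*

**Theorem 2 (Hardness).** *Let $L\ge2$ and $0<\delta<1$. Given a noiseless $d$ and an integer $k\le M^{1+\delta}$, it is NP-hard to distinguish between these cases:*

1. *some solution has at most $k$ non-zero pixels;*
2. *every solution has more than $(2-\delta)k$ non-zero pixels.*

*Consequently, unless P = NP, no polynomial-time algorithm approximates (3) within the factor $2-\delta$. Nor can one approximate the value of (2) within any finite factor by an image $x\ge0$ with at most $(2-\delta)k$ non-zero pixels.*

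**Theorem 3 (Sharpness).** *Let $b=1$ and $d=Ax^*$, with $x^*\ge0$ and $k=\|x^*\|_0<M^2/4$. Every basic solution has at most $2k+4k^2/M^2$ non-zero pixels.*

A basic solution is computable in polynomial time by linear programming. Thus, for $b=1$ and $L\ge2$, the threshold 2 in the decision problem of Theorem 2 is exact.

Each subsection below gives the lemmas for one theorem and then its proof.

### 6.1. The approximation guarantee

**Lemma 1.** *The map (4) has the following properties.*

1. *Each $H(a_j)$ is PSD and has rank at most $4b^2$.*
2. *$\|v\|^2\le\|H(v)\|_F^2\le\Theta\|v\|^2$ for every $v$.*
3. *$\sum_nH(e_n)^2\preceq\Theta I$, where $n$ runs over the camera pixels.*

*Proof.* For $y\in\mathbb R^2$, put $\gamma_y(n)=q^{|Ln-y|^2}$. When $u-v\in2\mathbb Z^2$, the parallelogram identity gives

$$H(\gamma_y)_{uv}=\sqrt{\gamma_y(u)\gamma_y(v)}.$$

So $H(\gamma_y)$ is block diagonal, with one PSD block of rank one for each of at most four parity classes. Since $a_j=\sum_{l\in\{0,\dots,b-1\}^2}\gamma_{j-l}$, the first claim follows.

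The non-zero entries of $H(e_n)$ are $q^{L^2|t|^2}$, at the positions $(n+t,n-t)$ for which both indices are camera pixels. These sets of positions are disjoint for different $n$, and $t=0$ always occurs. This proves the second claim.

Finally, $H(e_n)^2$ is diagonal, and its entry at $u$ is at most $q^{2L^2|u-n|^2}$. Summing over $n$ proves the third claim. □

**Lemma 2.** *From $d$ one can compute in polynomial time a rational $\Delta>0$ such that, for every $S$, the minimum of $\|Ax-d\|^2$ over $x\ge0$ supported in $S$ is either zero or at least $\Delta$.*

*Proof.* Take a minimizer with minimal support $S'$. The columns $A_{S'}$ are independent, and the residual is orthogonal to them. The minimum is therefore the ratio of the Gram determinants of $(A_{S'},d)$ and $A_{S'}$. After clearing the denominators of $A$ and $d$, the first determinant is an integer. By Hadamard's inequality, the second is bounded, uniformly in $S'$, by an explicit number with polynomially many digits. □

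**Lemma 3.** *Let $\varepsilon\ge\varepsilon_k$, and let $x^*$ minimize (2). Then $w\ge0$ and $\langle w,x^*\rangle\le W$. Moreover, there is a subspace $E$ with $\dim E\le8ck$ such that*

$$\operatorname{dist}(a_j,E)^2\le2w_j^2\quad\text{for all }j.$$

*Proof.* The weights are non-negative because $R$ and $H(a_j)$ are PSD. Put $\kappa=4b^2k$, so that $\kappa\Theta=ck$ and $\kappa\tau^2=\Theta\varepsilon^2$.

By Lemma 1, $H(Ax^*)$ has rank at most $\kappa$ and lies within Frobenius distance $\sqrt\Theta\,\varepsilon$ of $H(d)$. Order the eigenvalues $\mu_i$ of $H(d)$ by decreasing modulus. The Eckart–Young theorem gives $\sum_{i>\kappa}\mu_i^2\le\Theta\varepsilon^2$. Hence

$$\operatorname{tr}(I-R)=\sum_i\frac{\mu_i^2}{\mu_i^2+\tau^2}\le2\kappa, \tag{7}$$

$$\|R^{1/2}H(d)R^{1/2}\|_F^2=\sum_i\Big(\frac{\mu_i\tau^2}{\mu_i^2+\tau^2}\Big)^2\le\frac{\kappa\tau^2}4+\Theta\varepsilon^2=\frac54\Theta\varepsilon^2.$$

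The matrix $Y=R^{1/2}H(Ax^*)R^{1/2}$ has rank at most $\kappa$. Since $0\preceq R\preceq I$, the triangle inequality gives $\|Y\|_F\le(1+\sqrt5/2)\sqrt\Theta\,\varepsilon$. Using $ck\ge4$, we obtain

$$\langle w,x^*\rangle=\operatorname{tr}Y\le\sqrt\kappa\,\|Y\|_F\le2.2\sqrt{ck}\,\varepsilon\le W.$$

To construct $E$, consider the PSD quadratic forms

$$Q(v)=\|R^{1/2}H(v)R^{1/2}\|_F^2,\qquad Q'(v)=\operatorname{tr}\big((I-R)H(v)^2\big).$$

Writing $R=I-(I-R)$ in $Q(v)=\operatorname{tr}(RH(v)RH(v))$ and dropping a non-negative term gives

$$Q(v)\ge\|H(v)\|_F^2-2Q'(v)\ge\|v\|^2-2Q'(v).$$

By Lemma 1 and (7), the trace of $Q'$ is $\sum_nQ'(e_n)\le2ck$. So $Q'$ has at most $8ck$ eigenvalues above $1/4$. By the min–max principle, $Q$ has at most $8ck$ eigenvalues below $1/2$.

Let $E$ be spanned by the eigenvectors of $Q$ for these eigenvalues. Then $\operatorname{dist}(v,E)^2\le2Q(v)$ for every $v$. Finally, $Q(a_j)\le w_j^2$, because the Frobenius norm of a PSD matrix is at most its trace. □

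**Lemma 4.** *Let $\varepsilon\ge\varepsilon_k$ and $t=|S|\ge32ck+8$. There is a $j\in S$ with*

$$\Phi(S\setminus\{j\})\le\Phi(S)+32W^2/t^2.$$

*Proof.* Let $x$ attain $\Phi(S)$. Let $J\subset S$ consist of the $\lceil t/2\rceil$ indices with the smallest values of $w_jx_j$. Each of these values is at most $2W/t$.

For $\zeta\in\mathbb R^J$, write $x\zeta$ for the entrywise product, extended by zero. Let $\Pi$ be the orthogonal projector of $\mathbb R^J$ onto the subspace defined by

$$A(x\zeta)\perp E,\qquad A(x\zeta)\perp Ax-d,\qquad \langle w,x\zeta\rangle=0. \tag{8}$$

Its codimension is at most $8ck+2\le|J|/2$. So $\operatorname{tr}\Pi\ge|J|/2$, and the Cauchy–Schwarz inequality gives $\sum_j\Pi_{jj}^2\ge|J|/4$.

Let $D\zeta$ be the projection of $A(x\zeta)$ onto $E^\perp$. By Lemma 3,

$$\sum_{j\in J}\|D\Pi e_j\|^2\le\|D\|_F^2\le2\sum_{j\in J}w_j^2x_j^2\le\frac{8|J|W^2}{t^2}\le\frac{32W^2}{t^2}\sum_{j\in J}\Pi_{jj}^2.$$

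Hence some $i$ with $\Pi_{ii}>0$ satisfies $\|D\Pi e_i\|^2\le32W^2\Pi_{ii}^2/t^2$. Put $\zeta=\pm\Pi e_i/\|\Pi e_i\|_\infty$, with the sign chosen so that some entry $\zeta_j$ equals $-1$.

The image $x+x\zeta$ is non-negative and vanishes at $j$. By (8), it satisfies the weighted constraint, and its squared residual is $\Phi(S)+\|D\zeta\|^2$. Since $\|\Pi e_i\|_\infty\ge\Pi_{ii}$, the last term is at most $32W^2/t^2$. □

*Proof of Theorem 1.* Consider a pass with $\varepsilon\ge\varepsilon_k$. By Lemma 3, $\Phi(S)\le\varepsilon_k^2$ at the start. Since $s\ge34ck\ge32ck+8$, Lemma 4 applies to every removal. Therefore

$$\|Ax^\varepsilon-d\|^2\le\varepsilon_k^2+32W^2\sum_{t>s}t^{-2}\le\varepsilon_k^2+\frac{288\,ck}{s}\,\varepsilon^2.$$

If $\varepsilon_k>0$, then $\sqrt\Delta\le\varepsilon_k\le\|d\|$. Some pass has $\varepsilon_k\le\varepsilon\le2\varepsilon_k$, which gives the claim. If $\varepsilon_k=0$, the first pass has squared residual at most $9\varepsilon_{\min}^2<\Delta$, and this residual is zero by Lemma 2.

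Now let $x^*$ minimize (3). If $x^*=0$, it is one of the candidates. Otherwise, take $k=\|x^*\|_0$ and $s=34ck$. The corresponding output satisfies

$$G_\lambda(x)\le\tfrac{35}2\varepsilon_k^2+34c\lambda k\le34c\,G_\lambda(x^*).\qquad\square$$

**Remark 1.** For $b=1$, the constant $c$ depends only on $q^{L^2}$, that is, on the width of the PSF in camera pixels. The guarantee then does not deteriorate as the grid is refined.

### 6.2. The lower bound

We start from the following consequence of the PCP theorem and of parallel repetition [20, 21]. An instance of *Label Cover* is a bipartite graph whose left vertices have equal degrees, with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labelling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. For every $\gamma>0$, there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish fully satisfiable instances from those where no labelling satisfies more than a fraction $\gamma$ of the edges.

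The next lemma uses the long code [22] and the standard decoding by short lists.

**Lemma 5.** *Fix $0<\eta<1$. Consider formulas in conjunctive normal form with $n$ variables, in which each clause has at least two literals, all on distinct variables. It is NP-hard to distinguish satisfiable formulas from those in which every assignment to at least $\eta n$ variables falsifies all the literals of some clause.*

*Proof.* Take a Label Cover instance with $\gamma<\eta^2/(4\ell^2)$, where $\ell=\log_2(4/\eta)$. By duplicating labels, we may assume $\eta2^{|\Sigma|}\ge4$.

Introduce a variable $(u,g)$ for each left vertex $u$ and each function $g:\Sigma\to\{\pm\}$. A label $a$ *agrees at $u$* with a partial assignment if every assigned variable $(u,g)$ has the value $g(a)$.

Take two edges $e=(u,v)$ and $e'=(u',v)$, possibly equal, and an assignment to at least two of the variables of $u$ and $u'$. Add a clause forbidding this assignment, unless there are labels $a,a'$ that agree with it at $u,u'$ respectively and satisfy $\pi_e(a)=\pi_{e'}(a')$. Doing this for all such choices gives a formula of polynomial size. A labelling that satisfies every edge yields a satisfying assignment.

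Conversely, suppose that an assignment to at least $\eta n$ variables falsifies no clause. Call $u$ *good* if at least a fraction $\eta/2$ of its variables is assigned. At least a fraction $\eta/2$ of the left vertices is good.

For good $u$, let $\Lambda_u$ be the set of agreeing labels. The clauses with $e=e'$ show that $\Lambda_u$ is non-empty. Every assigned $g$ is constant on $\Lambda_u$, so $2^{1-|\Lambda_u|}\ge\eta/2$, that is, $|\Lambda_u|\le\ell$.

Label each good $u$ uniformly from $\Lambda_u$. For each right vertex $v$, choose a uniform edge $e'=(u',v)$. If $u'$ is good, give $v$ the label $\pi_{e'}(a')$, with $a'$ drawn independently and uniformly from $\Lambda_{u'}$. Label the other vertices arbitrarily.

For a uniform edge $(u,v)$, both $u$ and $u'$ are good with probability at least $\eta^2/4$, by the Cauchy–Schwarz inequality. In that case the edge is satisfied with probability at least $\ell^{-2}$. Some labelling therefore satisfies more than a fraction $\gamma$ of the edges. □

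We now encode such a formula in an acquisition. We take $M$ odd, number the columns of $B$ from $1$ to $N\ge2M$, and view images as matrices $X$, so that $Ax=BXB^T$.

All maximal minors of $B$ are positive. Indeed, by (1) and multilinearity, each is a sum of positive multiples of generalized Vandermonde determinants with increasing positive nodes and increasing exponents. This has three classical consequences.

- **(P1)** Any $M+1$ indices support a kernel vector with strictly alternating signs, by Cramer's rule.
- **(P2)** Every non-zero kernel vector has a subsequence of $M+1$ strictly alternating entries. Indeed, its sign pattern contains that of a kernel vector of minimal support.
- **(P3)** Call a union $F$ of $(M-1)/2$ disjoint pairs of adjacent indices a *facet*. The vector $f_F(j)=\det(B_j,B_F)$ lies in the row space of $B$, vanishes on $F$, and is positive elsewhere. This is Gale's evenness condition [23].

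Let $11r\le M$. We call the indices $p_l=3l-1$, $1\le l\le r$, the *ports*, and denote their set by $P$. Our images are supported on the $r$ rows and $r$ columns indexed by $P$, which we call *lines*.

Each line has a *base vector* $u^0\in\mathbb R^N$. A *state* of the line is a vector $u$ with $Bu=Bu^0$ that is non-negative outside $P$. Given thresholds $\theta_{ll'}\ge0$, row states $u_l$ and column states $v_l$, put

$$X(u,v)=\sum_le_{p_l}u_l^T+\sum_lv_le_{p_l}^T-\sum_{l,l'}\theta_{ll'}e_{p_l}e_{p_{l'}}^T.$$

The acquisition is $d=BX(u^0,v^0)B^T$.

**Lemma 6.** *The solutions for $d$ are exactly the matrices $X(u,v)$ whose states satisfy*

$$u_l(p_{l'})+v_{l'}(p_l)\ge\theta_{ll'}\quad\text{for all }l,l'. \tag{9}$$

*Proof.* These matrices are non-negative and produce $d$. Conversely, let $X$ be a solution.

Let $F$ consist of the pairs $\{p_l-1,p_l\}$ and the $M-1-2r$ indices following $3r$. Let $F'$ consist of the pairs $\{p_l,p_l+1\}$ and the next $M-1-2r$ indices. Both are facets, and $f=f_F+f_{F'}$ is non-negative and vanishes exactly on $P$. The number $f^TXf$ is determined by $d$, so it is zero. Hence $X$ is supported on the lines.

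Put $Z=X-X(u^0,v^0)$, so that $BZB^T=0$. Choose $g_l$ in the row space of $B$, equal to $1$ at $p_l$ and to $0$ at the other ports. The vectors $Z^Tg_l$ and $Zg_l$ lie in $\ker B$. Outside $P$, they coincide with row $p_l$ and column $p_l$ of $Z$ respectively.

Thus $u_l=u_l^0+Z^Tg_l$ and $v_l=v_l^0+Zg_l$ are states. The matrix $X-X(u,v)$ is supported on $P\times P$ and has zero acquisition. The columns $B_P$ are independent, so this matrix vanishes. Condition (9) expresses $X\ge0$ on $P\times P$. □

We use two kinds of lines. A *switch* is specified by signs $\chi_1,\dots,\chi_r$. For each $l$, take the pair $\{p_l-1,p_l\}$ if $\chi_l=+$, and the pair $\{p_l,p_l+1\}$ otherwise. Add the interval $K=\{3r+1,\dots,M+1+r\}$.

By (P1), these $M+1$ indices support an alternating kernel vector $z$ whose first entry is negative. Its positive scale is free, and its sign at $p_l$ is $\chi_l$. Write $z=z^+-z^-$ for its positive and negative parts, and take $z^+$ as the base vector. We call $z^+$ and $z^-$ the *pure* states, and $|z(p_l)|$ the *capacity* at $p_l$. Each pure state has $(M+1)/2$ non-zero entries.

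**Lemma 7.** *Let $u$ be a state of a switch.*

1. *If $u(p_l)\ge|z(p_l)|$, then $u=z^{\chi_l}$.*
2. *If $u$ is not pure, it has at least $M-11r$ non-zero entries outside $P$.*

*Proof.* Removing the $l$-th pair from the support of $z$ leaves a facet $F$ that contains every other port. Therefore

$$f_F(p_l)|z(p_l)|=\langle f_F,z^{\chi_l}\rangle=\langle f_F,u\rangle\ge f_F(p_l)u(p_l).$$

Under the first hypothesis equality holds, so $u$ is supported on $F\cup\{p_l\}$. So is $z^{\chi_l}$. These $M$ columns are independent, hence $u=z^{\chi_l}$.

For the second claim, split $K$ into $K^+$ and $K^-$ according to the sign of $z$. These two sets interlace, and each has $(M+1)/2-r$ elements.

By (P2), $u-z^-$ has an alternating subsequence with $(M+1)/2$ negative terms. Every negative entry beyond index $3r$ lies in $K^-$. So these terms cover all but at most $2r$ elements of $K^-$.

Consequently, for all but at most $4r+1$ indices $j\in K^+$, both $j-1$ and $j+1$ are negative terms of the subsequence. The term between them is positive, so $u(j)>0$. The same argument applied to $u-z^+$ gives the same count in $K^-$. In total there are at least $M-10r-1$ positive entries. □

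The second kind of line represents a clause.

**Lemma 8.** *Let $J\subset\{1,\dots,r\}$ be non-empty, with demands $\theta_l>0$ for $l\in J$. There is a base vector with the following properties.*

1. *No state satisfies $u(p_l)\ge\theta_l$ for all $l\in J$.*
2. *For each $l\in J$, some state $u^{(l)}\ge0$ meets every demand except the $l$-th and has at most $M$ non-zero entries outside $P$.*

*Proof.* Complete the pairs $\{p_l-1,p_l\}$, $l\notin J$, to a facet $F$ by an interval starting at $3r+1$. It does not contain $N$. Put $f=f_F$, $m_l=f(p_l)\theta_l$ and $m=\min_{l\in J}m_l>0$. The non-negative vectors

$$y^{(l)}=\sum_{l'\in J\setminus\{l\}}\theta_{l'}e_{p_{l'}}+\frac{m_l-m}{f(N)}e_N$$

all have the same inner product with $f$, namely $\Gamma=\sum_{l\in J}m_l-m$.

The differences of the vectors $By^{(l)}$ therefore lie in the hyperplane spanned by $B_F$. By adding to each $y^{(l)}$ a vector supported on $F$, we make all the $By^{(l)}$ equal. By then adding a common large constant on $F$, we obtain non-negative vectors $u^{(l)}$. Take one of them as the base vector.

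The second property holds by construction. Every state satisfies $\sum_{l\in J}f(p_l)u(p_l)\le\langle f,u\rangle=\Gamma$, which gives the first. □

*Proof of Theorem 2.* Fix $\eta\in(0,1/6]$ so small that

$$(1-\eta)^2>(2-\delta)\big(\tfrac12+3\eta\big). \tag{10}$$

Take a formula from Lemma 5, with $n$ variables and $n'$ clauses. Put $T=\lceil(n'+2n)/\eta\rceil$ and $r=nT+n'$. Choose an odd $M$, polynomially bounded in $r$, with $M\ge11r^2/\eta$ and $M\ge r^{1/\delta}$.

*Construction.* The lines are as follows.

- For each variable $i$ and each value $\omega=\pm$, there is a column switch $(i,\omega)$. The other $r-2n$ columns have base vector zero.
- For each variable $i$, there are $T$ row switches, called its *copies*.
- For each clause, there is one row given by Lemma 8.

Column $(i,\omega)$ has sign $+$ where it crosses a copy of $i$, and sign $-$ elsewhere. A copy of $i$ has sign $-\omega$ where it crosses column $(i,\omega)$, and sign $+$ elsewhere. We scale the copies so that all their capacities exceed all the capacities of the columns.

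Column $(i,\omega)$ is *linked* to each copy of $i$, and to each clause containing the literal that is false when $i$ has the value $\omega$. At a linked crossing, the threshold is the capacity of the column. All other thresholds are zero. The demands of a clause row are the thresholds at its links.

The construction uses rational linear algebra and takes polynomial time.

*The acquisition is noiseless.* Give each switch the state $(z^++z^-)/2$, each clause row the average of its states $u^{(l)}$, and each remaining column the state zero. Every clause has at least two literals. So at each link, both lines supply at least half of the threshold, and (9) holds.

*Satisfiable formulas.* Let $(\omega_i)$ be a satisfying assignment. Put the copies of $i$ in the state $z^{\omega_i}$, column $(i,\omega_i)$ in the state $z^+$, and column $(i,-\omega_i)$ in the state $z^-$. Leave the other columns at zero. Give each clause row the state $u^{(l)}$, where $l$ is the link of a true literal.

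Consider the two links of a copy of $i$. Column $(i,\omega_i)$ supplies one threshold, and the copy supplies the other. A clause row supplies all its thresholds except the one at $l$. The column there is in the state $z^-$ and supplies its capacity. Thus (9) holds.

Counting the crossings separately, the number of non-zero pixels is at most

$$k:=nT\,\frac{M+1}2+(n'+2n)M+r^2\le\big(\tfrac12+3\eta\big)nTM\le rM\le M^{1+\delta}.$$

*Formulas of the second kind.* Take any solution, with states given by Lemma 6. For each variable $i$ that has a pure copy, choose one such copy, in the state $z^\omega$ say, and assign to $i$ the value $\omega$.

This copy supplies nothing at its link with column $(i,\omega)$. By (9) and Lemma 7, that column is in the state $z^+$. It therefore supplies nothing to any clause row. If the partial assignment falsified all the literals of a clause, the row of that clause would have to meet all its demands. Lemma 8 excludes this.

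Fewer than $\eta n$ variables are therefore assigned, and at least $(1-\eta)nT$ copies are not pure. By Lemma 7 and (10), the number of non-zero pixels is at least

$$(1-\eta)nT(M-11r)\ge(1-\eta)^2nTM>(2-\delta)k.$$

*Consequences.* In the first case of the theorem, $\varepsilon_k=0$. In the second, every $x\ge0$ with at most $(2-\delta)k$ non-zero pixels has a non-zero residual. This proves the claim about (2).

For (3), take $\lambda=\Delta/(4k)$. In the first case, $\min G_\lambda\le\lambda k$. In the second case, every $x\ge0$ either has more than $(2-\delta)k$ non-zero pixels or, by Lemma 2, satisfies $\frac12\|Ax-d\|^2\ge2\lambda k$. Hence $\min G_\lambda>(2-\delta)\lambda k$. □

### 6.3. The factor 2 is attained

Let $V_{\alpha,\beta}$ be the space of real polynomials in two variables, of degree at most $\alpha$ in the first and at most $\beta$ in the second. All measures below are non-negative and finitely supported in $\mathbb R^2$.

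**Lemma 9.** *Let $f,g$ be coprime real polynomials, both of exact bidegree $(\alpha,\beta)$. For each common real zero $p$, some element of $V_{2\alpha,2\beta}$ equals $1$ at $p$ and vanishes at the other common real zeros.*

*Proof.* The bihomogenizations of $f$ and $g$ are coprime. They define a finite subscheme $Y$ of $\mathbb P^1_{\mathbb C}\times\mathbb P^1_{\mathbb C}$, with the Koszul resolution

$$0\to\mathcal O\to\mathcal O(\alpha,\beta)^{2}\to\mathcal I_Y(2\alpha,2\beta)\to0.$$

Since $H^1(\mathcal O(\alpha,\beta))=0$ and $H^2(\mathcal O)=0$, we have $H^1(\mathcal I_Y(2\alpha,2\beta))=0$. Forms of bidegree $(2\alpha,2\beta)$ therefore interpolate arbitrary data on $Y$. Dehomogenize and take the real part. □

The next lemma shows that all the ambiguity in the data lies on a curve, and that this curve carries many atoms.

**Lemma 10.** *Let $\mu^*$ have $k<(m+1)^2$ atoms. There is a non-zero real polynomial $h$, of bidegree $(\alpha,\beta)$ with $\alpha,\beta\le m$, whose zero set $C$ has these properties.*

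1. *Every measure with the same integrals as $\mu^*$ on $V_{2m,2m}$ coincides with $\mu^*$ outside $C$.*
2. *At least $(m+1)(\alpha+\beta)-\alpha\beta$ atoms of $\mu^*$ lie on $C$.*

*Proof.* We use induction on $k$. For $k=0$, take $h=1$.

Let $U\subset V_{m,m}$ be the space of polynomials vanishing on the atoms of $\mu^*$. It is non-zero. Let $h$ be its greatest common divisor, of bidegree $(\alpha,\beta)$, and write $U=hU'$ with $U'\subset V_{m-\alpha,m-\beta}$. Comparing dimensions gives

$$k\ge(m+1)^2-(m+1-\alpha)(m+1-\beta)=(m+1)(\alpha+\beta)-\alpha\beta. \tag{11}$$

Let $\mu$ have the same integrals as $\mu^*$ on $V_{2m,2m}$. Integrating the squares of the elements of $U$ shows that $\mu$ is supported on their common zeros. Outside $C$, these are common zeros of $U'$.

Suppose that $p\notin C$ is such a zero. Choose $f\in U'$ with maximal degree in both variables. The elements of $U'$ have no common factor. By avoiding finitely many proper subspaces, we can therefore choose $g\in U'$ coprime to $f$ and of the same bidegree.

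Multiply the polynomial given by Lemma 9 by $h$. The product lies in $V_{2m,2m}$, is non-zero at $p$, and vanishes at every other common zero of $U$. Integrating it gives $\mu(\{p\})=\mu^*(\{p\})$. Thus the first property holds.

If all the atoms of $\mu^*$ lie on $C$, then (11) gives the second property. Otherwise, apply the induction hypothesis to $\mu^*|_C$. For every $\mu$ as above, $\mu|_C$ and $\mu^*|_C$ have the same integrals on $V_{2m,2m}$. The polynomial obtained by induction therefore has both properties for $\mu^*$. □

*Proof of Theorem 3.* For $b=1$, the entry of $A$ for the camera pixel $i$ and the fine pixel $j$ is

$$q^{L^2|i|^2}\,q^{|j|^2}\,\big(q^{-2Lj_1}\big)^{i_1}\big(q^{-2Lj_2}\big)^{i_2}.$$

Associate to $x$ the measure with mass $q^{|j|^2}x_j$ at the point $(q^{-2Lj_1},q^{-2Lj_2})$. Knowing $Ax$ is equivalent to knowing the integrals of this measure on $V_{M-1,M-1}$.

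Put $m=\lfloor(M-1)/2\rfloor$, so that $M\le2(m+1)$ and $k<(m+1)^2$. Apply Lemma 10 to the measure of $x^*$, and let $k_C$ be its number of atoms on $C$.

Every solution has $k-k_C$ atoms outside $C$. The evaluations at points of $C$ annihilate $hV_{M-1-\alpha,M-1-\beta}$, so they span a space of dimension at most $M(\alpha+\beta)-\alpha\beta$. A basic solution $x$ therefore satisfies

$$\|x\|_0\le k-k_C+2(m+1)(\alpha+\beta)-\alpha\beta\le k+k_C+\alpha\beta\le2k+\alpha\beta.$$

Finally, $k\ge(m+1)(\alpha+\beta)-\alpha\beta\ge(m+1)\max(\alpha,\beta)$. Hence $\alpha\beta\le4k^2/M^2$. □
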